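\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\bbZ{\mathbb{Z}}
\def\bbN{\mathbb{N}}
\def\NP{\textup{\textsf{NP}}}
\def\PSPACE{\textup{\textsf{PSPACE}}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\lcm}{lcm}

\title{Aircraft routing: forced periods and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the periodic aircraft routing problem, the same lines of flying are operated every day, and each airplane must reach a maintenance base at least once every $\gamma$ days. Meunier, Parmentier, and Tellache proved that, for $\gamma\leq 4$, a feasible instance always has a routing whose connections repeat daily. We ask, for general $\gamma$, for which integers $p$ the connections can be made to repeat every $p$ days.

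First, we determine all possible answers. For each $\gamma\geq5$, the sets of such integers arising from feasible instances are exactly the nonempty, eventually periodic sets that are closed under taking multiples. Each of them is realized by an instance for which it stays the same when the maintenance limit is raised from $\gamma$ to $\max\{\lfloor(3\gamma-5)/2\rfloor,2\gamma-10\}$. This range is optimal up to an additive constant.

Second, we prove that, for every fixed $\gamma\geq5$, deciding feasibility is \PSPACE-complete and the smallest period can be exponential in the number of airplanes. This settles the case left open by Meunier, Parmentier, and Tellache.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An airline with a daily schedule has to decide, each night and at each airport, which of the airplanes present will operate which sequence of flights on the next day. These decisions must bring every airplane to a maintenance base at least once every $\gamma$ days. The classical works of Gopalan and Talluri~\cite{GT} and Talluri~\cite{Talluri} look for decisions that are the same every night. Meunier, Parmentier, and Tellache~\cite{MPT} pointed out that this restriction needs a justification, and they supplied one for $\gamma\leq4$. They left open the case $\gamma\geq5$, as well as the existence of periodic solutions with a short description.

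An airline that cannot repeat its decisions every day may try to repeat them every week, or every four weeks. This suggests a question which, to our knowledge, has not been considered: \emph{which periods can a daily schedule allow, and which can it forbid?} Since the schedule contains no calendar, one might expect every sufficiently long period to work, at least with a few days of tolerance on the maintenance limit. We show that this fails as soon as $\gamma=5$ without tolerance, and for large $\gamma$ even when the limit is nearly doubled. For example, a daily schedule can allow exactly the periods that are whole numbers of weeks.

\subsection{Period sets}

We use the model of~\cite{MPT}. A \emph{network} is a pair $(D,B)$, where $D=(V,A)$ is an Eulerian directed graph, possibly with loops and parallel arcs, and $B\subseteq V$. Vertices are airports, those in $B$ are bases, and each of the $m\coloneqq|A|$ arcs is a line of flying, that is, one day of work for one airplane. Given also a \emph{limit} $\gamma$, the \emph{periodic aircraft routing problem} asks for $m$ semi-infinite walks, one per airplane, that together use each arc exactly once each day. Each walk must return to $B$ forever, with at most $\gamma$ arcs between consecutive visits.

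It is convenient to describe a routing by its connections. A \emph{plan} is a sequence $(\sigma_t)_{t\in\bbZ}$ of permutations of $A$ such that the tail of $\sigma_t(a)$ is always the head of $a$. The airplane flying $a$ on day $t$ spends night $t$ at the head of $a$ and flies $\sigma_t(a)$ on day $t+1$. The plan is \emph{$\gamma$-valid} if no airplane spends $\gamma$ consecutive nights outside $B$. It is \emph{$p$-periodic} if $\sigma_{t+p}=\sigma_t$ for all $t$; we do not require $p$ to be minimal. With $\bbN\coloneqq\{1,2,\ldots\}$, the \emph{period set} of the network is
\[
\Per_\gamma(D,B)\coloneqq\{p\in\bbN\colon\text{there is a $\gamma$-valid $p$-periodic plan}\}\,.
\]
By~\cite[Proposition~2.1]{MPT}, an instance is feasible if and only if its period set is nonempty. The period set contains $1$ if and only if there is an \emph{absolutely periodic} solution, called a Maintenance Circuit Decomposition by Talluri. Hence \cite[Theorem~1.1]{MPT} says that, for $\gamma\leq4$, the only period set of a feasible instance is $\bbN$.

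Call a set $P\subseteq\bbN$ \emph{admissible} if it is nonempty, contains all multiples of its elements, and is eventually periodic. The last condition means that, for some $q\in\bbN$, we have $p\in P\Leftrightarrow p+q\in P$ for all large enough $p$.

\begin{theorem}\label{thm:sets}
Let $\gamma\geq5$. A set $P\subseteq\bbN$ is the period set of a feasible instance with limit $\gamma$ if and only if it is admissible. The instance can be chosen with a single base and with outdegree at most three at every other airport.
\end{theorem}

For instance, $7\bbN$, $2\bbN\cup3\bbN$, and $\bbN\setminus\{1,7\}$ all occur with $\gamma=5$. Section~\ref{subsec:forks} gives an explicit instance with $48$ arcs and period set $4\bbN$.

Admissible sets are known in symbolic dynamics: they are the sets of periods of nonempty shifts of finite type, which were characterized by Doering and Pavlov~\cite{DP}. What is new in Theorem~\ref{thm:sets} is that the maintenance constraint alone, with a fixed limit, produces all of them.

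\subsection{Relaxed limits}

A forbidden period would matter little if a small extension of the limit always restored it. Our second result shows that the whole period set can resist a large extension.

\begin{theorem}\label{thm:robust}
Let $\gamma\geq5$ and let $P$ be admissible. There is a network $(D,B)$ with a single base such that $\Per_{\gamma'}(D,B)=P$ for every integer $\gamma'$ with
\[
\gamma\leq\gamma'\leq\max\left\{\left\lfloor\frac{3\gamma-5}2\right\rfloor,\,2\gamma-10\right\}.
\]
\end{theorem}

An elementary splicing argument shows that one cannot go much further.

\begin{proposition}\label{prop:splice}
If a network $(D,B)$ is feasible with a limit $\gamma\geq4$, then $\Per_{2\gamma-4}(D,B)$ contains every integer $p\geq\gamma-3$.
\end{proposition}

The range in Theorem~\ref{thm:robust} is thus optimal for $\gamma=5$. For each larger $\gamma$, at most five values of $\gamma'$ are covered by neither statement, and we do not know what happens for them. The case $\gamma=4$ of Proposition~\ref{prop:splice} is the main case of~\cite[Theorem~1.1]{MPT}.

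\subsection{Complexity}

The periodic problem is polynomial for $\gamma\leq4$~\cite{MPT,Talluri}. Earlier hardness results are \NP-hardness results for other versions, in which the solution must be a single Euler tour~\cite{Talluri} or the horizon is finite~\cite{MPT}. The construction behind Theorem~\ref{thm:sets} determines the complexity for all remaining limits.

\begin{theorem}\label{thm:pspace}
Fix $\gamma\geq5$. The following hold even for networks with a single base.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The periodic aircraft routing problem is \PSPACE-complete. It is even \PSPACE-hard to distinguish networks that are feasible with limit $\gamma$ from networks that are infeasible with limit $\lfloor(3\gamma-5)/2\rfloor$.
\item For every $k\in\bbN$, there is an instance with $O(k)$ arcs and period set $2^k\bbN$.
\end{enumerate}
\end{theorem}

Consequently, unless $\NP=\PSPACE$, solutions for $\gamma\geq5$ admit in general no description that has polynomial size and can be checked in polynomial time. We reduce from Orlin's periodic satisfiability problem~\cite{Orlin}. It has also been used to prove the \PSPACE-hardness of cyclic routing for a single drone~\cite{HO} and of pinwheel scheduling~\cite{Pinwheel}. In those problems the input prescribes a deadline for each target or task, whereas here all airplanes share one constant limit.

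Following~\cite{MPT}, call a solution \emph{strongly periodic} if each airplane repeats a closed trail. Our results show that the three notions of periodicity defined there lead to three different problems.

\begin{corollary}\label{cor:strong}
For every $\gamma\geq5$, some instance has a periodic solution but no strongly periodic one, and some instance has a strongly periodic solution but no absolutely periodic one.
\end{corollary}

\section{Period sets}\label{sec:sets}

A \emph{trip} is the part of the walk of an airplane between two consecutive visits to $B$. The \emph{age} of an airplane at a vertex outside $B$ is the number of arcs it has flown in its current trip. A plan is $\gamma$-valid exactly when all walks split into trips of length at most $\gamma$. This depends only on the connections made outside $B$, so we never specify the connections at the bases.

We begin with the easy direction of Theorem~\ref{thm:sets}.

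\begin{lemma}\label{lem:states}
The period set of a feasible instance is admissible. Moreover, deciding feasibility is in \PSPACE.
\end{lemma}

\begin{proof}
A \emph{state} is a map $f\colon A\to\{1,\ldots,\gamma\}$. Put an arc from a state $f$ to a state $f'$ if there are connections $\sigma$ for one night such that $f'(\sigma(a))=1$ when the head of $a$ is in $B$, and $f'(\sigma(a))=f(a)+1$ otherwise. A $\gamma$-valid $p$-periodic plan gives a closed walk of length $p$ in this graph of states: record each day the position of every arc in its trip. Conversely, repeating the connections of such a closed walk gives a $\gamma$-valid $p$-periodic plan.

Therefore $p$ is in the period set if and only if the $p$th Boolean power of the adjacency matrix has a nonzero diagonal entry. There are finitely many Boolean matrices of a given order, so the sequence of powers is eventually periodic. Closure under multiples is immediate. Finally, a closed walk can be guessed step by step, storing only its first and current states, and Savitch's theorem gives membership in \PSPACE.
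\end{proof}

\subsection{An intermediate satisfiability problem}

A \emph{periodic formula} $\Phi$ is a finite nonempty set of clauses. A clause is a nonempty disjunction of literals $x(t+k)$ or $\neg x(t+k)$, where $x$ is a variable, $k\in\bbZ$ is the \emph{shift} of the literal, and $t$ is a formal symbol. A \emph{model} assigns to each variable a map $\bbZ\to\{0,1\}$ so that all clauses hold for all $t\in\bbZ$. We write $\Per(\Phi)$ for the set of $p\in\bbN$ such that $\Phi$ has a model in which all these maps are $p$-periodic. The \emph{size} of $\Phi$ is the sum of $1+|k|$ over all occurrences of literals.

\begin{lemma}\label{lem:formulas}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every admissible set $P$, there are finite sets $\Delta,E\subseteq\bbN$, with $\Delta\neq\varnothing$, such that
\begin{equation}\label{eq:decomp}
P=\Bigl(\bigcup_{d\in\Delta}d\bbN\Bigr)\cap\bigcap_{n\in E}\{p\in\bbN\colon p\nmid n\}\,.
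\end{equation}
\item For every finite nonempty $\Delta\subseteq\bbN$, there is a periodic formula $\Phi_\Delta$ with $\Per(\Phi_\Delta)=\bigcup_{d\in\Delta}d\bbN$.
\item For every $n\in\bbN$, there is a periodic formula $\Psi_n$ with $\Per(\Psi_n)=\{p\in\bbN\colon p\nmid n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be an eventual period of $P$. Set $\Delta\coloneqq\{\gcd(p,q)\colon p\in P\}$ and $Q\coloneqq\bigcup_{d\in\Delta}d\bbN$, so that $P\subseteq Q$. For $p\in P$, each multiple of $\gcd(p,q)$ is congruent modulo $q$ to arbitrarily large multiples of $p$, and hence belongs to $P$ if it is large enough. Thus $E\coloneqq Q\setminus P$ is finite. No element of $P$ divides an element of $E$, since $P$ is closed under multiples, and each element of $E$ divides itself. This proves~\eqref{eq:decomp}.

(ii) Let $\pi$ be a permutation of a finite set $I$ whose cycle lengths are the elements of $\Delta$. Take variables $x_i$ for $i\in I$, clauses stating that exactly one $x_i(t)$ is true, and the clauses $\neg x_i(t)\vee x_{\pi(i)}(t+1)$. The models are the assignments in which the index of the true variable runs around a cycle of $\pi$.

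(iii) Take the clause $x_1(t)\vee x_2(t)\vee x_3(t)$ and the clauses $\neg x_i(t)\vee\neg x_i(t+n)$ for $i=1,2,3$. If $p\mid n$, there is no $p$-periodic model. If $p\nmid n$, the graph on $\bbZ/p\bbZ$ with edges $\{t,t+n\}$ has no loop and has maximum degree at most two. A proper $3$-coloring of it gives a $p$-periodic model.
\end{proof}

A periodic formula is \emph{normal} if every clause has at most three literals, on distinct variables, and every variable occurs at most once positively and at most twice negatively. The usual transformations for satisfiability, see Tovey~\cite{Tovey}, preserve periods.

\begin{lemma}\label{lem:normal}
Every periodic formula can be turned in polynomial time into a normal one with the same set of periods, at the cost of a constant factor in size.
\end{lemma}

\begin{proof}
As long as there is a clause $\lambda_1\vee\cdots\vee\lambda_r$ with $r\geq4$, replace it by $\lambda_1\vee\lambda_2\vee y(t)$ and $\neg y(t)\vee\lambda_3\vee\cdots\vee\lambda_r$, where $y$ is new. These clauses imply the old one, and a $p$-periodic model extends by $y(t)\coloneqq\neg(\lambda_1\vee\lambda_2)$.

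Next, if a variable $x$ has $r\geq2$ occurrences, use a new variable $x_i$ for the $i$th one, keeping its sign and shift. Add the clauses $\neg x_i(t)\vee x_{i+1}(t)$, with indices modulo $r$, which force the maps $x_i$ to be equal. Finally, replace each variable having two positive occurrences by its negation.
\end{proof}

\subsection{From formulas to networks: proof of Theorem~\ref{thm:sets}}\label{subsec:forks}

In this subsection, we fix $\gamma\geq5$ and set $\tau\coloneqq\lfloor(\gamma-5)/2\rfloor$, so that $\gamma+\tau=\lfloor(3\gamma-5)/2\rfloor$.

\begin{proposition}\label{prop:simulation}
From a periodic formula $\Phi$, one can build in polynomial time a network $(D,\{b\})$ such that $\Per_{\gamma'}(D,\{b\})=\Per(\Phi)$ whenever $\gamma\leq\gamma'\leq\gamma+\tau$. The number of arcs is linear in the size of $\Phi$, the graph $D-b$ is acyclic, and every vertex other than $b$ has outdegree at most three.
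\end{proposition}

As in the finite-horizon reduction of~\cite{MPT}, information is carried by the ages of the airplanes. Whenever we add a path to a graph, its internal vertices are new.

Let $h$ be an integer with $\tau+1\leq h\leq\gamma-4$, and set $h'\coloneqq\gamma-2-h\geq2$. A \emph{fork} with parameter $h$ has four vertices $w,u,z,v$, joined to each other and to the base $b$ by the following directed paths.
\[
\begin{array}{c|ccccccc}
\text{ends} & b\to w & w\to u & b\to u & u\to v & b\to z & z\to v & v\to b\\ \hline
\text{lengths} & 1\text{ and }h' & h & 1 & h' & 1\text{ and }\gamma-2 & 1 & 1\text{ and }h+1
\end{array}
\]
Where two lengths are given, there are two paths, called \emph{short} and \emph{long}. In addition, one arc leaves each of $u$, $w$, and $z$. These three arcs are the \emph{outlets}, and their heads will be chosen later. Each of the four vertices has indegree and outdegree two.

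A fork encodes a map $y\colon\bbZ\to\{0,1\}$. On night $t$, the outlets of $u$, $w$, and $z$ \emph{represent} respectively the literals
\[
y(t),\qquad\neg y(t+h),\qquad\neg y(t-h'+1)\,.
\]
Group into \emph{round $t$} the connections made at $w$ on night $t-h$, at $u$ on night $t$, at $z$ on night $t+h'-1$, and at $v$ on night $t+h'$. An airplane crossing the fork takes part in a single round, and the three outlets in round $t$ represent $y(t)$, $\neg y(t)$, and $\neg y(t)$. The \emph{age of an outlet} on a given night is the age, at its tail, of the airplane connected to it that night. The outlet is \emph{young} if this age is at most $\tau+1$.

\begin{lemma}\label{lem:fork}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given $y\colon\bbZ\to\{0,1\}$, the connections of each round $t$ can be chosen, depending only on $y(t)$, so that the trips using no outlet have length at most $\gamma$, all outlets have age at most $\gamma-2$, and the outlets representing true literals have age $1$.
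\item Consider a round of a $(\gamma+\tau)$-valid plan in which the outlet of $u$ is young. Then the outlet of $z$ is not young in this round. If $h'\geq\tau+2$, neither is the outlet of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A round involves five airplanes. Suppose that $y(t)=1$. Give the outlets of $w$ and $z$ to the airplanes arriving by the long paths, and the outlet of $u$ to the airplane arriving directly from $b$. Their ages are $h'$, $\gamma-2$, and $1$. The other airplane at $w$ goes through $u$ and $v$ and takes the short path to $b$; its trip has length $1+h+h'+1=\gamma$. The other airplane at $z$ goes to $v$ and takes the long path; its trip has length $h+3\leq\gamma$.

Suppose that $y(t)=0$. Give the outlets of $w$ and $z$ to the airplanes of age $1$. The other airplane at $w$ takes the outlet of $u$, with age $h'+h=\gamma-2$. The airplane arriving at $u$ directly from $b$ goes to $v$ and takes the long path; its trip has length $1+h'+(h+1)=\gamma$. The other airplane at $z$ goes to $v$ and takes the short path; its trip has length $(\gamma-2)+1+1=\gamma$.

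(ii) Let $\alpha$ be the airplane flying from $w$ to $u$ in this round. Its age at $u$ is at least $h+1\geq\tau+2$, so it does not take the young outlet. It therefore reaches $v$, with age at least $1+h+h'=\gamma-1$. No airplane of age at least $\gamma-1$ at $v$ can take the long path to $b$, since its trip would have length at least $\gamma+h>\gamma+\tau$. Hence the airplane coming from $z$ takes the long path. For the same reason, this airplane cannot have had age $\gamma-2$ at $z$. So the outlet of $z$ has age $\gamma-2\geq\tau+2$.

Suppose now that $h'\geq\tau+2$. If $\alpha$ had reached $w$ by the long path, its trip would have length at least $h'+h+h'+1=\gamma-1+h'>\gamma+\tau$. So the outlet of $w$ has age $h'\geq\tau+2$.
\end{proof}

We use two kinds of forks. A \emph{full fork} has $h=\tau+1$. It satisfies $h'=\gamma-3-\tau\geq\tau+2$, and all three of its outlets are available. A \emph{relay} has $h=\gamma-4$ and $h'=2$. Only the outlets of its vertices $u$ and $z$ are available, and they represent $y(t)$ and $\neg y(t-1)$.

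\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
By Lemma~\ref{lem:normal}, we may assume that $\Phi$ is normal. Give each variable a full fork, and assign its occurrences to distinct outlets of the same sign.

We first adjust the shifts. Consider an occurrence with shift $k$, written $\lambda(t+k)$, that is assigned to an outlet with shift $k_0\neq k$. Introduce a new variable $y$, with a relay.
\begin{itemize}
\item If $k>k_0$, replace the occurrence by $y(t)$ and add the clause $\neg y(t-1)\vee\lambda(t+k-1)$.
\item If $k<k_0$, replace the occurrence by $\neg y(t-1)$ and add the clause $y(t)\vee\lambda(t+k+1)$.
\end{itemize}
In both cases the new clause, taken over all $t$, says that the substituted literal implies $\lambda(t+k)$. Conversely, any model of the old formula extends by making these two literals equal. The set of periods is thus unchanged. The two occurrences of $y$ match the available outlets of its relay, and the shift of $\lambda$ has moved one step towards $k_0$. After at most $|k|+\gamma$ such steps for each original occurrence, every occurrence is exactly the literal represented by its own outlet.

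For each clause, with $r\leq3$ literals, create a vertex $c$ and make it the head of the $r$ corresponding outlets. Add a path of length $\gamma-2$ and $r-1$ single arcs from $c$ to $b$. All unused outlets have head $b$. Every vertex other than $b$ is balanced, hence so is $b$, and every vertex is reachable from $b$. The resulting graph $D$ is thus Eulerian, and it has the stated size and structure. Since period sets grow with the limit, it remains to prove that
\[
\Per(\Phi)\subseteq\Per_\gamma(D,\{b\})\qquad\text{and}\qquad\Per_{\gamma+\tau}(D,\{b\})\subseteq\Per(\Phi)\,.
\]

Given a $p$-periodic model, operate the forks as in Lemma~\ref{lem:fork}(i). Each night, each clause vertex receives an airplane from an outlet representing a true literal. This airplane has age $2$ on arrival, and we send it along the path of length $\gamma-2$, breaking ties by a fixed order. The other airplanes have age at most $\gamma-1$ and go directly to $b$. The plan is $\gamma$-valid and $p$-periodic.

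Conversely, consider a $(\gamma+\tau)$-valid $p$-periodic plan. For each variable $y$, set $y(t)=1$ if and only if the outlet of $u$ in its fork is young on night $t$. These maps are $p$-periodic. By Lemma~\ref{lem:fork}(ii), every available outlet that is young represents a true literal. Now fix a clause vertex $c$ and an integer $t$. The airplane connected on night $t+1$ to the path of length $\gamma-2$ leaving $c$ has age at most $\tau+2$ at $c$. It therefore comes from an outlet that was young on night $t$, and the clause holds at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Necessity is Lemma~\ref{lem:states}. For sufficiency, write $P$ as in~\eqref{eq:decomp}. The conjunction of $\Phi_\Delta$ and of the $\Psi_n$ for $n\in E$, on disjoint sets of variables, has $P$ as its set of periods. Apply Proposition~\ref{prop:simulation} to it.
\end{proof}

Here is a small example. For $\gamma=5$, a full fork has $18$ arcs, and its outlets represent $y(t)$, $\neg y(t+1)$, and $\neg y(t-1)$. The three clauses
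\[
x(t)\vee y(t),\qquad\neg x(t+1)\vee\neg x(t-1),\qquad\neg y(t+1)\vee\neg y(t-1)
\]
therefore need two forks and no relay, and each clause adds four arcs. The models are given by $y(t)=1-x(t)$ and $x(t+2)=1-x(t)$. We obtain a network with $48$ arcs and period set $4\bbN$. It has a valid plan repeating every four days, but no daily, weekly, or fortnightly one.

\section{Relaxed limits}

\subsection{A construction with a larger tolerance}

A fork splits the limit into two parts $h$ and $h'$, both of which must exceed the tolerance. This is why the previous construction stops near $3\gamma/2$. To get close to $2\gamma$, we let a violated clause delay an airplane only slightly, and we arrange for the same airplane to be delayed by many copies of the formula. We use the convention $\gcd(p,0)=p$.

\begin{proposition}\label{prop:rings}
Let $\gamma\geq10$, let $\Phi$ be a periodic formula, let $N\in\bbN$, and let $\omega\in\{0,N\}$. There is a network $(D,\{b\})$ such that the following hold for every $p\in\bbN$.
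\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\gcd(p,\omega)\in\Per(\Phi)$, then $p\in\Per_\gamma(D,\{b\})$.
\item If $p\in\Per_{2\gamma-10}(D,\{b\})$ and $\gcd(p,\omega)$ divides $N$, then $\gcd(p,\omega)\in\Per(\Phi)$.
\end{enumerate}
\end{proposition}

We describe the network first. As in the reduction of Even, Itai, and Shamir~\cite{EIS}, a variable chooses between two paths, and the path it occupies is unavailable to the clauses. Here all arcs must be flown every day, and a counting argument will keep the airplanes that encode the variables on their intended paths.

Assume that $\Phi$ is normal. Take $\gamma$ copies $\Phi^1,\ldots,\Phi^\gamma$ of it on disjoint sets of variables, and order all variables so that those of $\Phi^j$ precede those of $\Phi^{j+1}$. A \emph{long clause} is obtained as follows. For every $j$, choose a clause of $\Phi^j$ and an integer $e_j\in\{0,\ldots,N-1\}$, and add $e_j$ to all shifts in that clause. Then list all the resulting literals $\lambda_1,\ldots,\lambda_r$ in the order of their variables. We have $r\geq\gamma$, and the variables strictly increase along the list.

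\medskip
\noindent\emph{Rings.} Each variable gets a \emph{ring}, specified by integers $o_0=0,o_1,\ldots,o_\nu=\omega$ with $\nu\geq2$ and $|o_{i+1}-o_i|\leq1$. An index $i$ with $0<i<\nu$ is \emph{flat} if $o_{i-1}=o_i=o_{i+1}$. The sequence can be chosen with as many flat indices as we wish at each of finitely many prescribed values, and we take enough of them for the reservations made below.

The ring has vertices $s_i$ and $d_i$ for $0\leq i<\nu$, with $s_\nu\coloneqq s_0$, and the following paths.
\begin{itemize}
\item A \emph{positive rail} of length $\ell_i^+$ from $s_i$ to $d_i$, and a \emph{negative rail} of length $\ell_i^-$ from $s_{i+1}$ to $d_i$. The pair $(\ell_i^+,\ell_i^-)$ is $(2,2)$, $(1,2)$, or $(2,1)$, chosen so that $\ell_i^--\ell_i^+=o_{i+1}-o_i$.
\item An arc from $b$ to $s_i$, and a path from $b$ to $s_i$ of length $\gamma-8$ if $i$ is flat and $\gamma-7$ otherwise.
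\item An arc from $d_i$ to $b$, and a path of length $\gamma-3$ from $d_i$ to $b$, called a \emph{test}.
\end{itemize}
If $i$ is flat, both rails leaving $s_i$ have length two. A trip, or the airplane flying it, is \emph{fresh} if the trip starts with one of the single arcs $(b,s_i)$.

\medskip
\noindent\emph{Chains.} Consider a long clause $\lambda_1,\ldots,\lambda_r$. If $\lambda_j$ has variable $x$ and shift $k$, reserve in the ring of $x$ a flat index $i$ with
\begin{equation}\label{eq:offset}
o_i=k-j+1\,.
\end{equation}
Let $c_j$ be the middle vertex of the rail leaving $s_i$ whose sign is opposite to that of $\lambda_j$. Add a path of length $\gamma-7$ from $b$ to $c_1$, the arcs $(c_j,c_{j+1})$ for $j<r$, and the arc $(c_r,b)$. Together they form the \emph{chain} of the long clause. We do this for all long clauses, never reserving an index twice.

This completes the description of $D$, which is Eulerian. Every arc $(c_j,c_{j+1})$ leads to a strictly later ring, and these are the only arcs between rings.

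\begin{lemma}\label{lem:ring}
Consider a plan in which every fresh airplane follows a rail to its end. In a given ring, set $y_i(t)=1$ if the fresh airplane at $s_i$ on night $t$ takes the positive rail, and $y_i(t)=0$ otherwise. Every $d_i$ of this ring receives exactly one fresh airplane each night if and only if there is a map $x\colon\bbZ\to\{0,1\}$ such that
\begin{equation}\label{eq:ring}
y_i(t)=x(t+o_i)\quad\text{and}\quad x(t+\omega)=x(t)\qquad\text{for all $i$ and $t$.}
\end{equation}
Suppose that this holds in every ring, and assign to each variable the map $x$ of its ring. Then, in every chain, a fresh airplane is at $c_j$ on night $t+j$ if and only if $\lambda_j$ is false at time $t$.
\end{lemma}

\begin{proof}
The number of fresh airplanes at $d_i$ on night $t$ is $y_i(t-\ell_i^+)+1-y_{i+1}(t-\ell_i^-)$. It is always one if and only if $y_{i+1}(t)=y_i(t+o_{i+1}-o_i)$ for all $t$. Since $y_\nu=y_0$, these equations are equivalent to~\eqref{eq:ring} with $x=y_0$.

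Let $i$ be the index reserved for $\lambda_j$, and let $k$ be the shift of $\lambda_j$. The only fresh airplane that can be at $c_j$ on night $t+j$ is the one at $s_i$ on night $t+j-1$. By~\eqref{eq:offset}, we have $y_i(t+j-1)=x(t+k)$. This airplane thus takes the rail of sign opposite to that of $\lambda_j$ exactly when $\lambda_j$ is false at time $t$.
\end{proof}

\begin{lemma}\label{lem:count}
In a $(2\gamma-10)$-valid $p$-periodic plan, every fresh airplane follows a rail to its end and then takes the test, and every test is always flown by a fresh airplane.
\end{lemma}

\begin{proof}
A trip that is not fresh starts in one of three ways: with $\gamma-8$ arcs to a vertex $s_i$ with $i$ flat, with $\gamma-7$ arcs to another $s_i$, or with $\gamma-7$ arcs to the vertex $c_1$ of a chain. To reach the start of a test, it needs at least two more arcs in the first case and at least one in the others. If it ended with a test, its length would be at least $(\gamma-6)+(\gamma-3)=2\gamma-9$. So every trip ending with a test is fresh.

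We now count trips up to translation in time by multiples of $p$. Let $R$ be the union of the first $j$ rings, and let $n_R$ be its number of vertices $s_i$, which is also its number of tests. Exactly $pn_R$ trips end with a test of $R$. They are all fresh, and they all begin with an arc from $b$ to $R$, because no arc leads from a later ring to $R$. There are exactly $pn_R$ fresh trips beginning in this way. Hence all of the latter end with a test of $R$.

In particular, a fresh trip that begins in the $j$th ring ends with a test of one of the first $j$ rings. It cannot use an arc of a chain, since that would take it to a later ring or directly to $b$. So it follows its rail and takes the test.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rings}]
(i) Take a $\gcd(p,\omega)$-periodic model of $\Phi$, and use it in every copy. At the vertices $s_i$, direct the fresh airplanes according to~\eqref{eq:ring}. At a vertex $c_j$, one airplane arrives by the rail and one by the chain. If the former is fresh, both keep to their paths; otherwise they exchange them. Fresh airplanes thus stay on their rails, and by Lemma~\ref{lem:ring} exactly one of them reaches each $d_i$ each night. It takes the test, and the other airplane at $d_i$ goes directly to $b$. This plan is $p$-periodic.

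A fresh trip has length at most $1+2+(\gamma-3)=\gamma$. Any other trip that uses no arc of a chain has length at most $(\gamma-7)+2+1$. Each remaining airplane has age $\gamma-7$ at the first vertex $c_j$ that it meets, say on night $t+j$. It then moves along the chain until it is exchanged onto a rail. By Lemma~\ref{lem:ring}, an exchange takes place at $c_{j'}$ on night $t+j'$ whenever $\lambda_{j'}$ is true at time $t$. The long clause is a concatenation of blocks of at most three literals, each containing a literal true at time $t$. So the airplane flies at most five arcs of the chain after $c_j$ before it either leaves by a rail or takes the arc $(c_r,b)$. Its trip has length at most $(\gamma-7)+5+2=\gamma$.

(ii) Take a $(2\gamma-10)$-valid $p$-periodic plan. Lemmas~\ref{lem:count} and~\ref{lem:ring} assign to each variable a map that is invariant under translation by $p$ and by $\omega$. These maps are therefore $\gcd(p,\omega)$-periodic, and in particular $N$-periodic.

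Suppose that they form a model of none of the copies. Then each $\Phi^j$ has a clause that is false at some time $e_j\in\{0,\ldots,N-1\}$. All the literals of the corresponding long clause are false at time $0$. Consider the airplane arriving at $c_1$ on night $1$ along the chain of this long clause. At each $c_j$, on night $j$, it meets a fresh airplane, which stays on its rail. It must therefore fly the whole chain, whose length is $\gamma-7+r\geq2\gamma-7$. This contradicts validity, so some copy of $\Phi$ has a $\gcd(p,\omega)$-periodic model.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:robust} and Proposition~\ref{prop:splice}}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If $2\gamma-10\leq\lfloor(3\gamma-5)/2\rfloor$, the network from the proof of Theorem~\ref{thm:sets} works, by Proposition~\ref{prop:simulation}. Otherwise $\gamma\geq16$, and Proposition~\ref{prop:rings} applies. Write $P$ as in~\eqref{eq:decomp}, and consider the limits $\gamma'$ with $\gamma\leq\gamma'\leq2\gamma-10$.

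Apply Proposition~\ref{prop:rings} to $\Phi_\Delta$ with $\omega=N=\lcm\Delta$. Then $\gcd(p,\omega)$ always divides $N$, and an element of $\Delta$ divides $\gcd(p,\omega)$ if and only if it divides $p$. The resulting network thus has period set $\bigcup_{d\in\Delta}d\bbN$ for each of these limits.

For $n\in E$, apply Proposition~\ref{prop:rings} to $\Psi_n$ with $N=n$ and $\omega=0$. By~(i), every $p\nmid n$ is a period with limit $\gamma$. By~(ii), no divisor of $n$ is a period with limit $2\gamma-10$. The resulting network thus has period set $\{p\in\bbN\colon p\nmid n\}$ for each of these limits.

Take the disjoint union of all these networks and identify their bases. Since validity depends only on the connections outside the base, the period set of the union is the intersection of the period sets, which is $P$.
\end{proof}

The next proof uses the numbers $k_v$ from the analysis of the four-day case in~\cite{MPT}, which builds on~\cite{Talluri}.

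\begin{proof}[Proof of Proposition~\ref{prop:splice}]
Call an arc \emph{inner} if neither of its ends is in $B$, and call a connection \emph{inner} if it joins two inner arcs. A \emph{run} is an interval of nights on each of which a given airplane makes an inner connection. For any limit $g\geq3$, a plan is $g$-valid if and only if all runs have at most $g-3$ nights.

For $v\notin B$, let $b_v^-$ and $b_v^+$ count the arcs from $B$ to $v$ and from $v$ to $B$, and set $k_v\coloneqq\max\{0,\deg^+(v)-b_v^--b_v^+\}$. Every plan makes at least $k_v$ inner connections at $v$ each night.

Take a $\gamma$-valid plan $(\sigma_t)$ and an integer $p\geq\gamma-3$. We define new connections $\sigma_0'$ at each $v\notin B$. Choose $k_v$ entering arcs that start an inner connection in $\sigma_p$, and connect them to $k_v$ leaving arcs that end an inner connection in $\sigma_0$. At most $b_v^+$ inner arcs entering $v$ remain; connect them to arcs going to $B$. At most $b_v^-$ inner arcs leaving $v$ remain; connect arcs coming from $B$ to them. Match the remaining arcs arbitrarily. Now repeat $\sigma_0',\sigma_1,\ldots,\sigma_{p-1}$ periodically.

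By construction, a run of the new plan contained in $\{0,\ldots,p\}$ is also a run of the old plan, for the airplane flying the same arcs on days $1,\ldots,p$. It has therefore at most $\gamma-3\leq p$ nights. By periodicity, no run of the new plan contains two multiples of $p$. A run containing none has at most $\gamma-3$ nights. A run containing one is the union of two runs of at most $\gamma-3$ nights that share this night. So all runs have at most $2\gamma-7$ nights, and the new plan is $(2\gamma-4)$-valid.
\end{proof}

\section{Complexity and strong periodicity}

We use the following theorem of Orlin~\cite{Orlin}; see also~\cite[Section~2.3]{Pinwheel}. Given a formula $F(X,Y)$ in conjunctive normal form over two copies of a set of Boolean variables, it is \PSPACE-complete to decide whether there are assignments $X_0,X_1,\ldots$ such that $F(X_t,X_{t+1})$ holds for all $t\geq0$.

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
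(i) Membership in \PSPACE{} is part of Lemma~\ref{lem:states}. An instance $F$ of Orlin's problem is a periodic formula $\Phi$ with shifts $0$ and $1$. Any infinite sequence of assignments repeats an assignment, so $F$ is a positive instance if and only if $\Per(\Phi)\neq\varnothing$. In that case, the network given by Proposition~\ref{prop:simulation} is feasible with limit $\gamma$. Otherwise, it is infeasible even with limit $\lfloor(3\gamma-5)/2\rfloor$.

(ii) Consider variables $x_0,\ldots,x_{k-1}$ and $y_0,\ldots,y_k$, subject to
\[
y_0(t)=1,\qquad y_{i+1}(t)=y_i(t)\wedge x_i(t),\qquad x_i(t+1)=x_i(t)\oplus y_i(t)\qquad(0\leq i<k),
\]
where $\oplus$ is addition modulo two. These conditions can be written as a periodic formula $\Phi$ of size $O(k)$. They say that $\sum_i2^ix_i(t)$ increases by one modulo $2^k$ at each step, the $y_i$ being the carries. Hence $\Per(\Phi)=2^k\bbN$, and Proposition~\ref{prop:simulation} gives the instance.
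\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
The instance of Theorem~\ref{thm:pspace}(ii) is feasible, so it has a periodic solution. In any such solution, the least common multiple of the periods of the walks belongs to $2^k\bbN$. Some walk therefore has a period divisible by $2^k$. For large $k$ this exceeds the number of arcs, so the solution is not strongly periodic.

For the second statement, take a network $(D,\{b\})$ with period set $2\bbN$ given by Proposition~\ref{prop:simulation}, and a $\gamma$-valid $2$-periodic plan. Let $T$ be the set of its trips up to translation by an even number of days, so that $|T|=2\deg^+(b)\geq4$. Each trip is a closed trail, because $D-b$ is acyclic. Append to each trip one or two idle days at $b$, so as to reach an even duration $2\ell$. Let $\ell$ airplanes, two days apart, repeat this padded trip forever, starting on days of the same parity as the original trip.

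Every arc of $D$ is then flown exactly once a day, so the number $L$ of idle airplanes is the same every day. Form a bipartite graph between $T$ and $\bbZ/2\bbZ$ by joining each trip to the parities of its idle days. Both parities have degree $L$, and each trip has degree one or two. In particular, $L\geq|T|/2\geq2$. By K\H{o}nig's theorem, this graph has a proper edge-coloring with $L$ colors. Add $L$ loops at $b$, one for each color, and let each idle airplane fly the loop of the corresponding color.

Each loop is now flown once a day, and each airplane repeats a closed trail. This is a strongly periodic solution for the new network. Adding loops at a base does not change the period set, which is still $2\bbN$, so there is no absolutely periodic solution.
\end{proof}

\end{document}
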